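# Learning with coherent risk feedback under arbitrary loss tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a law-invariant coherent risk of a convex loss when the learner has a moment bound on the gradients and no information about the loss values. The risk cannot then be estimated, yet it can often be minimized. For every such risk, we give an algorithm whose excess risk, in any dimension, is at most a constant times the error of the empirical risk in comparing two fixed candidates. For Lipschitz losses a converse holds, and this characterizes the learnable risks. All spectral risks are learnable, whereas expectiles, semideviations, and the usual $\chi^2$ and Kullback–Leibler robust risks are not. We also determine the minimax rate of every spectral risk under every gradient moment, within a logarithmic factor in general and within constants for the standard families. For CVaR the rate is $\sqrt{\log(1/\delta)/(\alpha n)}$ with Lipschitz losses, however heavy their tails. It slows to order $n^{-1/4}$ when the gradients have only a second moment.

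## 1 Introduction

A learner chooses a parameter $w\in\mathcal W$ to make a random loss $\ell(w;Z)$ small. If performance is measured by the expected loss, the loss values play no role: adding a function of $Z$ changes neither the gradients nor the excess risk. The situation is different for the conditional value-at-risk (CVaR), and more generally for a *spectral risk* (Acerbi, 2002),
$$\rho_\varphi(X)=\int_0^1\varphi(u)F_X^{-1}(u)\,du .$$
Here $\varphi$ is a nondecreasing probability density, and CVaR at level $\alpha$ has $\varphi=\alpha^{-1}1_{[1-\alpha,1)}$. The loss values now decide which gradients count.

Holland and Haress (2020) studied CVaR learning with Lipschitz losses whose values may be heavy-tailed. Their method builds several candidates and selects one using a robust estimate of CVaR. Its guarantee depends on the variance of the loss, a bound on its quantiles, and the local shape of its distribution function. They proposed general coherent risks and heavy-tailed gradients as the next problems. We address both by asking when the learner needs to know anything about the loss distribution, and what it costs to know nothing.

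**Our contributions.** Suppose the domain has diameter $D$, and the Lipschitz constant of the loss has $L^p$ norm at most $G$. Let $q=p/(p-1)$ and $\tau=\log(1/\delta)/n$. No bound below depends on the dimension or on the size of the losses.

- **Learning is no harder than empirical comparison.** For every law-invariant coherent risk, Algorithm 1 has excess risk $O(GD\,e_m)$ with probability $1-\delta$. Here $m\asymp1/\tau$, and $e_m$ is the error of the empirical estimate of a difference of two risks (Theorem 4).
- **A characterization.** For Lipschitz losses, learning is possible if and only if $e_m\to0$ (Theorem 7). Many standard coherent risks fail this test, and some non-spectral risks pass it (Propositions 9 and 10).
- **Minimax rates for all spectral risks.** The rate is an explicit modulus of continuity of $\varphi$ in $L^q$, up to a logarithm (Theorem 11). For CVaR it is, up to constants,
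$$GD\,\alpha^{-1/p}(\tau/\alpha)^{1/(2q)} .$$
When $p\le2$, the mean needs order $\varepsilon^{-q}$ samples and CVaR needs order $\varepsilon^{-2q}$.

**Review of related work.** For the expected loss, optimal rates under gradient moments alone are well understood (Vural et al., 2022; Zhang et al., 2026). For other risks, the finite-sample guarantees known to us restrict the loss values. Soma and Yoshida (2020), Lee et al. (2020), Levy et al. (2020) and Leqi et al. (2022) use bounded losses. Levy et al. also prove the lower bound $GD/\sqrt{\alpha n}$ for CVaR. Holland and Haress (2020, 2022) and Mulumudi et al. (2026) use moments of the loss.

Cont et al. (2010) found a conflict between coherence and robust estimation of a risk. Embrechts et al. (2022) argued that robustness should also be judged after optimization. Our results give a finite-sample form of that distinction.

The algorithm keeps the split-and-validate design of Holland and Haress, but validates differences, as do the tournaments of Lugosi and Mendelson (2016). Its analysis draws on the stability of regularized minimization (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010) and the stabilizing effect of subsampling (Soloff et al., 2024). The new step is Lemma 6, which yields generalization for objectives that are not sums over observations.

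## 2 Theoretical analysis

Section 2.1 fixes the setting. Section 2.2 studies the comparison of two candidates, and section 2.3 turns comparison into learning. Sections 2.4 and 2.5 give the converses.

### 2.1 Preliminaries

Fix $p\in(1,\infty]$, with conjugate exponent $q$. Our assumption is the following.

**A1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, has Euclidean diameter at most $D$, and contains a given point $w_0$. Each $\ell(\cdot;z)$ is convex and $L(z)$-Lipschitz on $\mathbb R^d$, and $\|L(Z)\|_p\le G$.

Let $\rho$ be a real-valued, law-invariant coherent risk on $L^{p_0}$ of an atomless probability space, for some $p_0\in[1,p]$. Thus $\rho$ is monotone, convex and positively homogeneous, and $\rho(X+c)=\rho(X)+c$. Such a functional is norm continuous (Ruszczyński and Shapiro, 2006). Put
$$R(w)=\rho(\ell(w;Z)),\qquad R^*=\min_{\mathcal W}R=R(w^*).$$
We take $\ell(w_0;Z)\in L^{p_0}$ only so that $R$ is defined. No bound on its norm is assumed.

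For spectral risks, we take $\varphi$ right-continuous on $[0,1)$ and in $L^q$. A *rank variable* of $X$ is a uniform variable $U$ with $X=F_X^{-1}(U)$ almost surely. The rearrangement inequality gives
$$\rho_\varphi(X+Y)-\rho_\varphi(X)\ \ge\ \mathbb E\,\varphi(U)Y. \tag{1}$$

*Remark 1 (Infinite risks).* For spectral risks even integrability can be dropped. Define the left side of (1) as $\int\varphi\,(F_{X+Y}^{-1}-F_X^{-1})$. Clip $X$ at $\pm k$ and let $k\to\infty$. The quantile differences converge almost everywhere and have $L^p$ norm at most $\|Y\|_p$. Hence the integral is finite and (1) persists. Our upper bounds use only such differences, so they hold for every real-valued loss satisfying A1.

The learner knows $\rho,\mathcal W,G,D,p$, and observes $\ell(\cdot;Z_i)$ for $n$ independent copies of $Z$. Let $\mathfrak M(n,\delta)$ be the infimum of those $\varepsilon$ for which, for every $d$ and $\mathcal W$, some learner achieves $R(\widehat w)-R^*\le\varepsilon$ with probability at least $1-\delta$ on all instances with $G=D=1$. By homogeneity, general $G$ and $D$ multiply this number by $GD$.

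The constants $c,C$ may change from line to line. We write $|y|_p=(m^{-1}\sum_i|y_i|^p)^{1/p}$ for $y\in\mathbb R^m$, with the usual meaning at $p=\infty$.

### 2.2 Estimating the difference of two risks

For $x\in\mathbb R^m$ and $T\subseteq[m]$, let
$$\rho_T(x)=\frac{|T|}{m}\,\rho\big(\text{empirical law of }(x_i)_{i\in T}\big),\qquad \rho_\emptyset=0 .$$
This function is convex, monotone, positively homogeneous, and 1-Lipschitz in the maximum norm. For $a\in[0,1]^m$, write $T\sim a$ if each $i$ belongs to $T$ independently with probability $a_i$. Put $\bar a=m^{-1}\sum_ia_i$.

Let $(X_i,Y_i)_{i\le m}$ be independent pairs of real random variables, independent of $T\sim a$. Let $(X,Y)$ follow the mixture of their laws with weights proportional to $a_i$. The error in comparing $X+Y$ with $X$ is
$$\mathcal E=\rho_T(X_{1:m}+Y_{1:m})-\rho_T(X_{1:m})-\bar a\,[\rho(X+Y)-\rho(X)].$$

**Definition 2.** The *comparison error* $e_m$ is the least number such that, whenever $\bar a\ge1/10$:

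(i) $\mathbb E|\mathcal E|\le e_m\|Y\|_p$ if the pairs are identically distributed;

(ii) $(\mathbb E\mathcal E^2)^{1/2}\le e_m|y|_p$ if the pairs are constants $(x_i,y_i)$.

Case (i) is ordinary sampling, and case (ii) is subsampling a fixed data set. Both concern scalars, and neither restricts the size of $X$. Taking $x=0$, $y=1$ and $a=1/2$ shows that
$$e_m\ge1/(2\sqrt m). \tag{2}$$

For spectral risks, $e_m$ is governed by the uncertainty of empirical ranks. This uncertainty is uniform on the arcsine scale, which also underlies the moduli of Ditzian and Totik (1987). For an integer $J\ge2$, set
$$u_j=\sin^2\frac{\pi j}{2J},\qquad I_j=[u_{j-1},u_j),\qquad j^*=\min\{j,J+1-j\}.$$
Since $|I_j|=\sin\frac{\pi}{2J}\sin\frac{(2j^*-1)\pi}{2J}$, we have
$$j^*/J^2\le|I_j|\le5j^*/J^2 .\tag{3}$$
For $1\le j<J$, let $\Delta_j=\varphi(u_j)-\varphi(u_{j-1})$. Group these increments by scale, and treat the last cell separately:
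$$\omega_l=\Big(\sum_{j<J:\ 2^l\le j^*<2^{l+1}}|I_j|\Delta_j^q\Big)^{1/q}\quad(l\ge0),\qquad \omega_*=\|\varphi1_{I_J}\|_q .$$
Finally, define
$$\Omega_J^+=\frac1J+\omega_*+\Big(\sum_l\omega_l^q\Big)^{1/q},\qquad \Omega_J^-=\frac1J+\omega_*+\max_l\omega_l .$$
Their ratio is at most $(\log_2(J+1))^{1/q}$.

**Theorem 3.** *For $\rho=\rho_\varphi$ and $2\le J\le C_0\sqrt m$, we have $e_m\le C\,\Omega_J^+$, where $C$ depends only on $p$ and $C_0$.*

The proof is in the appendix.

### 2.3 Risk-driven learning algorithms

**Problems with the usual arguments.** Accurate comparison of fixed candidates does not give uniform convergence, which fails in high dimension even for the mean. The usual stability argument needs an objective that is a sum over observations. Validation by estimating $R$ is also unavailable.

**A subsampled objective.** We give each observation a random inclusion probability, and minimize the average empirical risk of the resulting subsamples. Let
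$$\theta(x)=\sin^2\big(\min\{x_+,\pi/2\}\big),$$
applied to vectors coordinatewise. This function is $C^1$, vanishes for $x\le0$, and satisfies $\theta'^2=4\theta(1-\theta)$. For standard normal $\gamma_1$, we have $\mathbb E\theta(\gamma_1)>0.15$. Hoeffding's inequality therefore gives, for $a=\theta(\gamma)$ with $\gamma\sim N(0,I_m)$,
$$\mathbb P\{\bar a<1/10\}\le e^{-m/200}.\tag{4}$$
On a block of $m$ observations, write $\boldsymbol\ell(w)=(\ell(w;Z_i))_{i\le m}$.

> **Algorithm 1. Subsampled risk minimization with validation of differences.**
>
> **inputs:** $n$ observations, confidence parameter $\delta\in(0,1)$, penalty $\lambda>0$.
>
> 1. Set $k=\lceil16\log(8/\delta)\rceil$ and $m=\lfloor n/(2k)\rfloor$. Form $k$ training blocks and $k$ validation blocks, disjoint and each of size $m$.
> 2. On each training block, draw a fresh $\gamma\sim N(0,I_m)$ and compute the candidate
> $$\widehat w=\arg\min_{w\in\mathcal W}\ \mathbb E_{T\sim\theta(\gamma)}\,\rho_T(\boldsymbol\ell(w))+\frac\lambda2\|w-w_0\|^2 .$$
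> 3. Score each candidate by the median, over validation blocks, of $\rho_{[m]}(\boldsymbol\ell(\widehat w))-\rho_{[m]}(\boldsymbol\ell(w_0))$.
>
> **return:** a candidate $\widehat w^\star$ with the least score.

**Theorem 4.** *Let $\rho$ be any law-invariant coherent risk, and assume A1. Suppose $m\ge1000$ and $e_m\le\bar e<\infty$. Run Algorithm 1 with $\lambda=\bar eG/D$. With probability at least $1-\delta$,*
$$R(\widehat w^\star)-R^*\le C\,GD\,\bar e,$$
*where $C$ is an absolute constant.*

*Remark 5 (Computation).* Step 2 is a strongly convex problem. An unbiased subgradient is obtained by drawing $T$ and differentiating its empirical risk, which for spectral risks amounts to sorting. The step can therefore be carried out by projected stochastic subgradient descent, with repeated passes over the block.

The proof rests on the next lemma. For a random vector, $\operatorname{Var}$ denotes the expected squared distance from its mean.

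**Lemma 6 (Generalization from gradient variance).** *Let $f_T$, $T\subseteq[m]$, be arbitrary convex Lipschitz functions on $\mathbb R^d$. Put*
$$\Psi(a,w)=\mathbb E_{T\sim a}f_T(w),\qquad V(a)=\operatorname*{ess\,sup}_{w\in\mathbb R^d}\ \operatorname{Var}_{T\sim a}\nabla f_T(w).$$
*Let $v(\gamma)$ minimize $\Psi(\theta(\gamma),w)+\frac\lambda2\|w-w_0\|^2$ over $\mathcal W$. For standard Gaussian $\gamma$,*
$$\mathbb E\big[\Psi(\theta(-\gamma),v(\gamma))-\Psi(\theta(\gamma),v(\gamma))\big]\le\frac8\lambda\,\mathbb EV(\theta(\gamma)).$$

The vectors $\theta(\gamma)$ and $\theta(-\gamma)$ have disjoint supports. The left side thus compares performance on unused observations with performance on used ones.

*Proof.* Convolve every $f_T$ with the same narrow Gaussian kernel. This preserves convexity, and by Jensen's inequality the gradient variance is at most $V(a)$ at every point. As the kernel shrinks, the functions converge uniformly. So do the minimizers, by strong convexity. We may therefore assume that each $f_T$ is smooth.

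Let $H_i(\gamma,w)=\partial_{\gamma_i}\nabla_w\Psi(\theta(\gamma),w)$. For indices with $0<a_i<1$, the variables $(1_{i\in T}-a_i)/\sqrt{a_i(1-a_i)}$ are centered and orthonormal. The coefficient of $\nabla f_T(w)$ on the $i$th of them is $\sqrt{a_i(1-a_i)}\,\partial_{a_i}\nabla_w\Psi(a,w)$. Bessel's inequality and $\theta'^2=4\theta(1-\theta)$ give
$$\sum_i\|H_i(\gamma,w)\|^2\le4V(\theta(\gamma))\quad\text{for all }\gamma,w.\tag{5}$$

The optimality conditions at $v(\gamma)$ and $v(\gamma')$, together with strong convexity, give
$$\lambda\|v(\gamma')-v(\gamma)\|\le\|\nabla_w\Psi(\theta(\gamma'),v(\gamma))-\nabla_w\Psi(\theta(\gamma),v(\gamma))\|.$$
Thus $v$ is Lipschitz, and almost everywhere
$$\|\partial_iv(\gamma)\|\le\|H_i(\gamma,v(\gamma))\|/\lambda.\tag{6}$$

Let $\gamma^t=t\gamma+\sqrt{1-t^2}\,\tilde\gamma$, where $\tilde\gamma$ is an independent copy of $\gamma$. For Lipschitz $g,h$, the Gaussian covariance identity (Houdré et al., 1998) states that
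$$\operatorname{Cov}(g(\gamma),h(\gamma))=\int_0^1\mathbb E\langle\nabla g(\gamma^t),\nabla h(\gamma)\rangle\,dt.$$
Applying it to $g$ and to $g(-\cdot)$ yields
$$\mathbb E\,[g(\gamma)-g(-\gamma)]\,h(\gamma)=\int_{-1}^1\mathbb E\langle\nabla g(\gamma^t),\nabla h(\gamma)\rangle\,dt .$$
Take $g(\gamma)$ to be the probability of a given set $T$ under $\theta(\gamma)$, and take $h=f_T\circ v$. Summing over $T$, the left side of the lemma equals
$$-\int_{-1}^1\mathbb E\sum_i\big\langle H_i(\gamma^t,v(\gamma)),\,\partial_iv(\gamma)\big\rangle\,dt .$$
By (5), (6) and Cauchy–Schwarz, the integrand has absolute value at most
$$\frac4\lambda\,\mathbb E\sqrt{V(\theta(\gamma^t))V(\theta(\gamma))}\le\frac4\lambda\,\mathbb EV(\theta(\gamma)).\qquad\blacksquare$$

*Proof of Theorem 4.* Rescale so that $G=D=1$, and consider one training block. Put
$$f_T(w)=\rho_T(\boldsymbol\ell(w))-\rho_T(\boldsymbol\ell(w^*)).$$
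These functions are convex, and the subtracted constants do not affect $\widehat w$. Let $\mathbf L=(L(Z_i))_i$ and $\mathcal G=\{|\mathbf L|_p\le10\}$. Markov's inequality gives $\mathbb P(\mathcal G)\ge0.9$. On $\mathcal G$, every $f_T$ is $10m$-Lipschitz.

*Gradient variance.* Fix the data, a vector $a$ with $\bar a\ge1/10$, and a point $w$ where all $f_T$ are differentiable. Choose $x^{(\nu)}\to\boldsymbol\ell(w)$ such that all $\rho_T$ are differentiable at each $x^{(\nu)}$. Along a subsequence, $\nabla\rho_T(x^{(\nu)})\to Q_T\in\partial\rho_T(\boldsymbol\ell(w))$ for every $T$. Monotonicity gives $Q_T\ge0$. Hence, for subgradients $g_i\in\partial\ell(w;Z_i)$,
$$\nabla f_T(w)=\sum_iQ_{T,i}\,g_i .$$
By homogeneity,
$$\langle\nabla\rho_T(x^{(\nu)}),y\rangle=\lim_{\Lambda\to\infty}\big[\rho_T(\Lambda x^{(\nu)}+y)-\rho_T(\Lambda x^{(\nu)})\big].$$
Definition 2(ii) therefore shows that the covariance matrix $\Sigma$ of $Q_T$ satisfies $y^\top\Sigma y\le e_m^2|y|_p^2$ for all $y$.

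The positive semidefinite Grothendieck inequality (Rietz, 1974) states that
$$\sum_{i,j}\Sigma_{ij}\langle g_i,g_j\rangle\le\frac\pi2\max_{s\in\{\pm1\}^m}\sum_{i,j}\Sigma_{ij}\|g_i\|\|g_j\|s_is_j .$$
Its left side is $\operatorname{Var}\nabla f_T(w)$. Thus $V(a)\le\frac\pi2e_m^2|\mathbf L|_p^2$. By (2) and (4), on $\mathcal G$ we have
$$\mathbb E_\gamma V(\theta(\gamma))\le50\pi e_m^2+100m^2e^{-m/200}\le Ce_m^2 .$$

*One candidate.* Write $a'=\theta(-\gamma)$. Since $\Psi(\cdot,w^*)=0$, the definition of $\widehat w$ gives $\Psi(\theta(\gamma),\widehat w)\le\lambda/2$. Lemma 6 now yields
$$\mathbb E_\gamma\Psi(a',\widehat w)\le C\bar e\quad\text{on }\mathcal G.\tag{7}$$

Condition on $\gamma$ and on the observations with $\gamma_i>0$. This fixes $\widehat w$, while the observations with $a'_i>0$ remain independent copies of $Z$. Apply Definition 2(i) with $X=\ell(w^*;Z)$ and $Y=\ell(\widehat w;Z)-X$, noting that $\|Y\|_p\le1$. With $\mathcal H=\{\bar a'\ge1/10\}$, we get
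$$\mathbb E\big[\,|\Psi(a',\widehat w)-\bar a'(R(\widehat w)-R^*)|\,1_{\mathcal H}\big]\le e_m .$$
On $\mathcal G$ we also have $|\Psi(a',\widehat w)|\le10m$. Combining these bounds with (7),
$$\tfrac1{10}\,\mathbb E\big[(R(\widehat w)-R^*)1_{\mathcal G\cap\mathcal H}\big]\le e_m+C\bar e+10me^{-m/200}\le C\bar e .$$
Since $\mathbb P(\mathcal G\cap\mathcal H)\ge0.89$, Markov's inequality gives $R(\widehat w)-R^*\le C\bar e$ with probability at least $3/4$.

*Validation.* Some candidate satisfies this bound, except with probability $4^{-k}$. Condition on all candidates. By Definition 2(i) with $a\equiv1$, each validation block estimates $R(\widehat w)-R(w_0)$ within $4e_m$ with probability at least $3/4$. Each median has this accuracy except with probability $e^{-k/8}$. Selection then costs at most $8e_m$. The total failure probability is at most $4^{-k}+ke^{-k/8}\le7e^{-k/16}\le\delta$. $\blacksquare$

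### 2.4 Which coherent risks can be learned

In this section $p=\infty$, as in Holland and Haress (2020). Let $\mathfrak M_1(n)$ be the minimax error at confidence $3/4$ for the subproblem
$$\mathcal W=[0,1],\qquad \ell(w;(X,Y))=X+wY,\qquad |Y|\le1.$$

**Theorem 7.** *For every law-invariant coherent risk, and all $n\ge1$ and $m\ge2$,*
$$e_m\le C\Big(\mathfrak M_1(n)+\frac{n\log m}{\sqrt m}\Big),\tag{8}$$
*with $C$ absolute. Consequently, the following are equivalent:*

*(a) $\inf_n\mathfrak M_1(n)=0$;*

*(b) $e_m\to0$;*

*(c) $\mathfrak M(n,\delta)\to0$ for every $\delta\in(0,1)$.*

Thus, if any method learns affine losses on an interval, Algorithm 1 learns convex losses in all dimensions. Its sample size is polynomial in that method's sample size, $1/\varepsilon$ and $\log(1/\delta)$.

For a finitely supported law $P$ of $(X,Y)$ with $|Y|\le1$, denote the directional derivative of $\rho$ by
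$$\mu(P)=\lim_{\Lambda\to\infty}[\rho(\Lambda X+Y)-\rho(\Lambda X)]\in[-1,1].$$

**Lemma 8 (From a learner to a test).** *Let $\varepsilon>\mathfrak M_1(n)$ and $c\in[-1,1]$, and fix a finite family of such laws. Some test on $n$ observations finds the sign of $\mu(P)-c$, with probability at least $3/4$, for every member satisfying $|\mu(P)-c|\ge5\varepsilon$.*

*Proof.* Give the learner the loss $\Lambda X+w(Y-c)/2$. As $\Lambda\to\infty$, the function $R(w)-R(0)$ tends to $w(\mu(P)-c)/2$, uniformly over $w$ and over the family. For large $\Lambda$, every $\varepsilon$-optimal point therefore lies on the correct side of $1/2$. $\blacksquare$

*Proof of Theorem 7.* Consider independent pairs as in section 2.2, with $|Y_i|\le1$ and $A=\sum_ia_i\ge m/10$. We always have $|\mathcal E|\le2$. By continuity of $\rho$ and dominated convergence, it suffices to treat finitely supported pairs. Let $P$ be their mixture. For $T\ne\emptyset$, let $P_T$ be the empirical law of the selected pairs.

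First, a few draws from the random law $P_T$ are nearly indistinguishable from draws from $P$. Draw $\nu$ indices uniformly from $T$, with replacement. By Jensen's inequality, any given tuple of distinct indices has probability at least
$$\frac{a_{i_1}\cdots a_{i_\nu}}{(A+\nu)^\nu}\ \ge\ \Big(1-\frac{\nu^2}A\Big)\prod_{b\le\nu}\frac{a_{i_b}}A .$$
Independent indices with law $a/A$ collide with probability at most $\nu^2/A$. Pairs with distinct indices are independent. The unconditional law of the $\nu$ sampled pairs is therefore within total variation distance $2\nu^2/A$ of $P^{\otimes\nu}$, whatever convention is used when $T$ is empty.

Fix $\varepsilon>\mathfrak M_1(n)$. Apply Lemma 8 to $P$ and all possible values of $P_T$, with $c=\mu(P)-5\varepsilon$. A majority vote reduces the error probability to $1/m$, using $\nu=n\lceil8\log m\rceil$ observations. Comparing the two sampling schemes gives
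$$(1-1/m)\,\mathbb P\{\mu(P_T)\le\mu(P)-10\varepsilon\}\le1/m+2\nu^2/A .$$
If $c<-1$, this event is empty. The upper deviation is handled in the same way. Since $|\mu|\le1$ and $\operatorname{Var}(|T|/m)\le1/m$, it follows that
$$\Big\|\frac{|T|}m\mu(P_T)-\bar a\mu(P)\Big\|_2\le C\Big(\varepsilon+\frac\nu{\sqrt m}\Big).$$
Replace $X_i$ by $X_i+tY_i$. The expression inside the norm integrates over $t\in[0,1]$ to $\mathcal E$, so Minkowski's inequality proves (8).

Now (8) shows that (a) implies (b), and Theorem 4 shows that (b) implies (c). Finally, (c) implies (a) because $\mathfrak M_1(n)\le\mathfrak M(n,1/4)$. $\blacksquare$

The next result gives an obstruction that is easy to check.

**Proposition 9.** *Suppose $\rho$ is not the mean. Suppose also that it is Gâteaux differentiable in bounded directions at $1_A$, for events $A$ of arbitrarily small positive probability. Then $\inf_n\mathfrak M_1(n)>0$.*

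*Proof.* There is a variable $Y$, constant on the cells of a finite equiprobable partition, with $|Y|\le1$ and $\rho(Y)\ne\mathbb EY$. Otherwise monotonicity would force $\rho=\mathbb E$ on bounded variables, and continuity would extend this to the whole domain.

Let $P$ be the law of $(0,Y)$, so that $\mu(P)=\rho(Y)$. Let $P'$ be the law of $(1_A,Y)$, where $A$ is independent of the partition and $\rho$ is differentiable at $1_A$. The derivative is linear and maps the constant $1$ to $1$. By law invariance, it takes the same value on every cell indicator. Hence $\mu(P')=\mathbb EY$.

If $\mathbb P(A)<1/(2n)$, no test on $n$ observations distinguishes $P$ from $P'$ with both errors at most $1/4$. Lemma 8 gives $\mathfrak M_1(n)\ge|\rho(Y)-\mathbb EY|/10$ for every $n$. $\blacksquare$

This applies to expectiles above level $1/2$ and to mean–upper-semideviation risks. At $1_A$ their thresholds lie strictly between $0$ and $1$, so their defining formulas are differentiable there.

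It also applies to the worst-case mean over a $\chi^2$ or Kullback–Leibler ball of positive radius. For small $A$, a density maximizing the mass of $A$ must exhaust the divergence budget. Strict convexity makes this density unique, which gives differentiability.

In these examples, one unseen extreme loss changes the weights of all the ordinary observations. For the $\chi^2$ ball, capping the weights removes the obstruction.

**Proposition 10.** *Let $1<b_2<b_1$. The risk*
$$\rho(X)=\max\{\mathbb EQX:\ 0\le Q\le b_1,\ \mathbb EQ=1,\ \mathbb EQ^2\le b_2\}$$
*is not spectral, and it satisfies $e_m\le C(b_1,b_2)\,m^{-1/4}$.*

The proof is in the appendix.

### 2.5 Minimax rates for spectral risks

We return to general $p\in(1,\infty]$.

**Theorem 11.** *There are absolute constants $c_0,C_1\ge2$ with the following property. Let $\delta\le1/8$, $\tau=\log(1/\delta)/n\le1/C_1$, and $J=\lceil c_0/\sqrt\tau\rceil$. For every spectral risk with $\varphi\in L^q$,*
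$$c\,\Omega_J^-\ \le\ \mathfrak M(n,\delta)\ \le\ C_p\,\Omega_J^+,$$
*where $c>0$ is absolute and $C_p$ depends only on $p$. Algorithm 1 attains the upper bound. The lower bound already holds for affine losses in dimension one.*

The upper bound follows from Theorems 3 and 4, since $m\asymp1/\tau$. The lower bound is proved in the appendix.

The two bounds agree up to constants in the following cases. Constants may depend on $p$ and, in the last two rows, on $\varphi$.

| Spectrum | $\mathfrak M(n,\delta)$ |
|---|---|
| CVaR, with $\tau\le\alpha\le1/2$ | $\alpha^{-1/p}(\tau/\alpha)^{1/(2q)}$ |
| Lipschitz $\varphi$, including the mean | $\tau^{\min\{1/2,\,1/q\}}$ |
| $\varphi\propto(1-u)^{-\beta}$, with $0<\beta<1/q$ and $1/q-\beta\ne1/2$ | $\tau^{\min\{1/2,\,1/q-\beta\}}$ |

For CVaR, a single increment equals $1/\alpha$, and its cell has length of order $\sqrt{\alpha\tau}$. For Lipschitz $\varphi$, we have $\Delta_j\le C/J$ and $\omega_*\asymp J^{-2/q}$. For the power spectrum, $\omega_*\asymp J^{-2(1/q-\beta)}$ and $\omega_l\le CJ^{-1}(4^l/J^2)^{1/q-\beta-1/2}$, which sums geometrically.

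#### Comparison of error bounds

For Lipschitz losses, the CVaR rate is $GD\sqrt{\tau/\alpha}$. The bound of Holland and Haress (2020) has leading factor $\sqrt\tau/\alpha$, multiplied by terms involving the loss variance, a quantile bound and a local density ratio. All three terms can therefore be removed, and the dependence on $\alpha$ made optimal.

For $p=2$, the CVaR rate is $GD\,\alpha^{-3/4}\tau^{1/4}$, while a Lipschitz spectrum keeps the rate $\sqrt\tau$. A root-$n$ guarantee for CVaR with finite-variance gradients must therefore use some information about the loss values. This is a minimax statement: the spread of the losses in the hard instances grows with $n$.

## 3 Future directions

Two quantitative gaps remain. Theorem 11 loses a logarithmic factor for spectra whose variation is spread over many scales. For general coherent risks, (8) relates one-dimensional and dimension-free sample sizes only polynomially. We do not know whether they always agree up to constants. It would also be useful to replace the moment of $L(Z)$ by pointwise gradient moments, and to study Algorithm 1 empirically.

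## A Technical appendix

*Proof of Theorem 3.* We treat both cases of Definition 2 together. Normalize so that $S=|Y_{1:m}|_p$ has $L^p$ norm at most one. In case (ii) this means $S\le1$. In both cases, $\bar a^{1/p}\|Y\|_p\le1$. Write $N=|T|$ and $A=m\bar a$.

Fix $t\in[0,1]$. Let $F$ be the distribution function of $X+tY$, and put $X_i^t=X_i+tY_i$. With independent uniform variables $\zeta_i$, define
$$U_i=(1-\zeta_i)F(X_i^t-)+\zeta_iF(X_i^t).$$
Under the mixture, this construction gives a rank variable $U$ of $X+tY$.

Sort the selected observations by $U_i$, which also sorts their values $X_i^t$. For $s\in(0,1)$, let $\widehat U(s)$ and $\widehat Y(s)$ be the values of $U_i$ and $Y_i$ at position $\lceil Ns\rceil$. A convex function of $t$ is the integral of any selection of its subgradients. By (1), we obtain $\mathcal E=\int_0^1\mathcal E_t\,dt$, where
$$\mathcal E_t=\frac Nm\int_0^1\varphi\widehat Y-\bar a\,\mathbb E\varphi(U)Y .$$
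Empirical terms are zero when $N=0$. It suffices to bound $\mathcal E_t$ in $L^1$ in case (i), and in $L^2$ in case (ii).

Let $\psi=\varphi(0)+\sum_{j<J}\Delta_j1_{[u_j,1)}$. Then $\|\varphi-\psi\|_q\le\Omega_J^+$. Hölder's inequality gives
$$|\mathcal E_t|\le\Xi S+|M|+\Omega_J^+,\tag{9}$$
where
$$\Xi=\|\varphi-\psi\circ\widehat U\|_{L^q(0,1)}\,1_{\{N>0\}},\qquad M=\frac1m\sum_{i\in T}\psi(U_i)Y_i-\bar a\,\mathbb E\psi(U)Y .$$

*The rank error $\Xi$.* If $B$ is a sum of independent Bernoulli variables, then
$$\mathbb P\{|\sqrt B-\sqrt{\mathbb EB}|>x\}\le2e^{-x^2}.$$
This bound, of the type due to Okamoto (1959), follows from Chernoff's inequality and $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$.

Let $N_-$ count the selected $U_i$ below $u_j$. Put $N_+=N-N_-$ and $\hat u_j=N_-/N$. Except with probability $4e^{-x^2}$, the vector $(\sqrt{N_-},\sqrt{N_+})$ is within distance $\sqrt2x$ of $\sqrt A(\sqrt{u_j},\sqrt{1-u_j})$. Comparing their angles gives
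$$|\arcsin\sqrt{\hat u_j}-\arcsin\sqrt{u_j}|\le\frac\pi2\cdot\frac{\sqrt2x}{\sqrt A}.$$
Let $K_j$ be this angular difference divided by $\pi/(2J)$ and rounded up, with $K_j=0$ if $N=0$. Since $J\le C\sqrt A$, we have $\mathbb P\{K_j\ge h\}\le Ce^{-ch^2}$ for $h\ge0$.

Almost everywhere, $\psi\circ\widehat U=\varphi(0)+\sum_j\Delta_j1_{[\hat u_j,1)}$. Taking out-of-range cells to be empty, we get
$$|\psi-\psi\circ\widehat U|\le\sum_{h\in\mathbb Z}\sum_{j<J}\Delta_j\,1_{\{K_j\ge|h|\}}\,1_{I_{j+h}} .$$
For fixed $h$ these cells are disjoint, and (3) gives $|I_{j+h}|\le5(1+|h|)|I_j|$. Let $s=\max\{q,2\}$. Minkowski's inequality in $L^s$ and then in $L^{s/q}$ yields
$$\|\Xi\|_s\le\Omega_J^++\sum_h\Big(\sum_j|I_{j+h}|\Delta_j^q\,\mathbb P\{K_j\ge|h|\}^{q/s}\Big)^{1/q}\le C\Omega_J^+ .$$
Thus $\mathbb E\,\Xi S\le C\Omega_J^+$ in case (i), and $\|\Xi S\|_2\le C\Omega_J^+$ in case (ii).

*The sum $M$, for $p\le2$.* The variable $M$ is a sum of $m$ independent centered terms. Put $b=\sup\psi=\varphi(u_{J-1})$. By (3),
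$$bm^{-1/q}\le Cb|I_J|^{1/q}\le C\omega_*.$$
For independent centered variables, $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$ (von Bahr and Esseen, 1965). In case (i) this gives $\|M\|_p\le Cbm^{-1/q}$. In case (ii),
$$\|M\|_2\le\frac bm\Big(\sum_iy_i^2\Big)^{1/2}\le bm^{-1/q}.$$

*The sum $M$, for $p>2$.* Let $1/r=1/2-1/p$. In both cases, Hölder's inequality gives $\|M\|_2\le\|\psi\|_r/\sqrt m$. It remains to show that $\|\psi\|_r\le CJ\Omega_J^+$.

The constant term of $\psi$ and its increments with $j\le J/2$ sum to at most $\varphi(1/2)\le2$. Let $D_l$ be the sum of $\Delta_j$ over $J/2<j<J$ with $2^l\le j^*<2^{l+1}$. These indices satisfy $1-u_j\le t_l$, where $t_l=\pi^24^l/J^2$. By (3), Hölder's inequality, and the identities $2/r=2/q-1=1/q-1/p$,
$$D_l\le2^{l/p}(J^22^{-l})^{1/q}\omega_l\le CJ\,t_l^{-1/r}\omega_l .$$
We have $\psi(u)\le2+\sum_lD_l1_{\{1-u\le t_l\}}$. Splitting the integral at the points $1-t_k$ gives
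$$\|\psi\|_r\le2+CJ\Big(\sum_k\Big(\sum_{l\ge k}4^{-(l-k)/r}\omega_l\Big)^r\Big)^{1/r}\le2+CJ\Big(\sum_l\omega_l^r\Big)^{1/r},$$
by Young's convolution inequality. Since $r\ge q$, this is at most $CJ\Omega_J^+$. Substituting into (9) completes the proof. $\blacksquare$

*Proof of Proposition 10.* Take independent pairs with $|Y_i|\le1$. Add small independent uniform noise to each $X_i$, which can be removed afterwards by continuity. Each $X_i+tY_i$ now has a continuous law. As above, it suffices to bound the error in the derivative at a fixed $t$. Write $X$ for $X+tY$.

Without the constraint $\mathbb EQ^2\le b_2$, the unique maximizer has second moment $b_1$. On $N$ distinct sample values, it has second moment at least $b_1-b_1^2/N$. The constraint is thus active in both problems when $N\ge m/20$ and $m$ is large. The event $N<m/20$ has exponentially small probability.

Since $Q=1$ is strictly feasible, Lagrange duality applies. The population and empirical maximizers have the forms $h(X)$ and $\hat h(X)$, where $h$ and $\hat h$ are increasing affine functions clipped to $[0,b_1]$. The two derivatives are $\mathbb Eh(X)Y$ and the empirical mean of $\hat h(X)Y$.

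As $g$ ranges over such clipped functions, $g(x)$, $g(x)^2$ and $g(x)y$ form bounded VC-subgraph classes. By symmetrization and the entropy bound (van der Vaart and Wellner, 1996), their empirical and population means differ uniformly by at most a variable $\xi$ with $\mathbb E\xi^2\le C/m$.

The functions $h$ and $\hat h$ cross at most once. There is therefore a level $y_0\in[0,b_1]$ such that $(\hat h-h)(\hat h+h-2y_0)$ has constant sign and absolute value at least $(\hat h-h)^2$. Taking population means, with $\hat h$ held fixed, gives
$$\mathbb E_X(\hat h-h)^2\le|\mathbb E_X\hat h^2-b_2|+2b_1|\mathbb E_X\hat h-1|\le(1+2b_1)\xi .$$
The derivatives thus differ by at most $C(\xi+\sqrt\xi)$. Together with $\operatorname{Var}(N/m)\le1/m$, this gives $e_m\le Cm^{-1/4}$.

For a spectral risk, the maximizing density has the same law for every continuous $X$. Here the unclipped part of $h(X)$ is uniform when $X$ is uniform, and truncated Gaussian when $X$ is Gaussian. The risk is therefore not spectral. $\blacksquare$

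*Proof of the lower bound in Theorem 11.* Take $\mathcal W=[-1/2,1/2]$ and $\ell=\Lambda X+wY$, where $X$ is bounded and has a continuous distribution function $F$. Put $\mu=\mathbb E\varphi(F(X))Y$. If $U_\Lambda$ is a rank variable of $\Lambda X+wY$, two applications of (1) give
$$w\mu\le R(w)-R(0)\le w\,\mathbb E\varphi(U_\Lambda)Y .$$
As $\Lambda\to\infty$, $\varphi(U_\Lambda)\to\varphi(F(X))$ in probability. These variables all have the same law, so they converge in $L^q$. Hence $R(w)-R(0)\to w\mu$.

Suppose two laws satisfy $\|Y\|_p\le1$, have slopes $\mu=\pm\eta$, and have Hellinger affinity at least $1-C/J^2$. For large $\Lambda$, an output on the wrong side of zero has excess risk at least $\eta/4$. The two error probabilities of any test sum to at least half the $2n$th power of the affinity (Tsybakov, 2009, Chapter 2). For a large enough absolute constant $c_0$, this is at least $\delta^{1/4}/2>2\delta$. Therefore $\mathfrak M(n,\delta)\ge\eta/4$. We construct such a pair for each term of $\Omega_J^-$.

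*The term $1/J$.* Let $X$ be uniform, and let $Y$ be an independent sign with mean $\pm1/J$. The affinity is $\sqrt{1-J^{-2}}$.

*The term $\omega_*$.* Let $X$ be uniform. Choose $y$ supported on $I_J$ with $\|y\|_p=1$ and $\int y\varphi=\omega_*$, and take $Y=\pm y(X)$. The affinity is at least $1-|I_J|$.

*The terms $\omega_l$.* For $l\le5$, we have $\omega_l\le C\omega_*$, by (3) and $\Delta_j\le\varphi(u_{J-1})$. So let $l\ge6$ and $\omega_l>0$.

Split the indices defining $\omega_l$ into those with $j\le J/2$ and those with $j>J/2$. One part, $\mathcal J$, carries at least half of $\omega_l^q$. Set
$$[s_0,s_1)=\bigcup_{j\in\mathcal J}I_{j-1},\qquad t=\frac{4^l}{J^2},\qquad h=\frac{20\cdot2^l}{J^2}.$$
From (3) and $\sin(\pi x/2)\ge x$ on $[0,1]$, we obtain
$$s_0\ge t/2,\qquad 1-s_1\ge t,\qquad s_1-s_0\le10t,\qquad |I_{j-1}|+|I_j|\le h\le t/2\quad(j\in\mathcal J).$$

Under $P$, let $X$ be uniform on $(0,1)$. Under $P'$, give it density $1+h/s_0$ below $s_0$, density $1$ on $[s_0,s_1)$, and density $1-h/(1-s_1)$ above $s_1$. Then
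$$\chi^2(P'\|P)\le3h^2/t=1200/J^2,$$
so the affinity is at least $1-600/J^2$. Under $P'$, a point $u\in[s_0,s_1)$ has rank $u+h$.

For $u\in I_{j-1}$ with $j\in\mathcal J$, we have $\varphi(u+h)-\varphi(u)\ge\Delta_j$. Also $|I_{j-1}|\ge|I_j|/10$. By duality, there is $y\ge0$, supported on $[s_0,s_1)$, with
$$\|y\|_p=1,\qquad\int y(u)\,[\varphi(u+h)-\varphi(u)]\,du\ge\omega_l/20 .$$
Set $Y=y(X)-\kappa1_{\{X\ge s_1\}}$. The slopes under the two laws are
$$\mu=\int y\varphi-\kappa\int_{s_1}^1\varphi,\qquad \mu'=\int y\,\varphi(\cdot+h)-\kappa\int_{s_1+h}^1\varphi .$$
Choose $\kappa\ge0$ so that $\mu+\mu'=0$. The terms involving $\kappa$ can only increase $\mu'-\mu$, so $\mu'\ge\omega_l/40$.

In the integrals against $y$, the value of $\varphi$ is at most $\varphi(s_1+h)$. Each of the other two integrals is at least $\varphi(s_1+h)(1-s_1-h)$. Thus
$$\kappa\le\frac{2(s_1-s_0)^{1/q}}{1-s_1},\qquad\text{and so}\qquad\kappa(1-s_1)^{1/p}\le20 .$$
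It follows that $\|Y\|_p\le21$ under both laws. Dividing $Y$ by $21$ gives the required pair, with $\eta\ge\omega_l/840$. $\blacksquare$
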